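\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\dd}{\mathop{}\!\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\bk}{\bm k}
\newcommand{\bx}{\bm x}
\newcommand{\bo}{\bm\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmu}{\tilde\mu}

\title{A Two-Sided Eigenvalue Analysis of Random Features\\ with Arbitrary Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
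\maketitle

\begin{abstract}
The worst-case accuracy of the random feature method (RFM) is governed by the eigenvalues of an integral operator, and a smooth activation is known to make these eigenvalues decay quickly. This paper asks whether smoothness is also necessary, and which property of the activation the eigenvalues actually measure. We consider features $\sigma(\bk^\top\bx+b)$ on a bounded domain in $\RR^d$, with parameters drawn from a density. We show that the $j$-th eigenvalue is bounded above and below by the squared error of best approximation of $\sigma$ in $H^{-d/2}$ by univariate polynomials of degree proportional to $j^{1/d}$. The two errors are measured on nested intervals. The bounds hold for every locally square-integrable activation, with constants independent of the activation, and have counterparts for Sobolev norms and elliptic residuals. It follows that the spectrum determines the regularity of the activation. In particular, decay like $e^{-cj^{1/d}}$ forces $\sigma$ to be analytic on the open range of preactivations, and Sobolev, Besov, Gevrey and entire activations are recognized in the same way.
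\end{abstract}

\section{Introduction}

The random feature method (RFM) \cite{CCEY} solves a partial differential equation (PDE) in the span of $m$ features
\[
\phi(\bx,\bm\theta)=\sigma(\bk^\top\bx+b),\qquad \bx\in\Omega\subset\RR^d,\quad \bm\theta=(\bk,b)\in\Theta,
\]
whose parameters are sampled once and never trained \cite{RR}. Chen, Luo and Peng \cite{CLP} recently bounded its approximation and collocation errors, from above and from below, by eigenvalues of integral operators on $\Theta$. These eigenvalues are denoted by $\tmu_j^{(r)}$ for errors in $H^r(\Omega)$ and by $\tmu_j^{(\cR_\eta)}$ for the PDE residual. They also proved that $\tmu_j^{(r)}$ decays algebraically when $\sigma$ has finitely many derivatives, and at least as fast as $e^{-cj^{1/d}}$ when $\sigma$ is analytic \cite[Theorem~8]{CLP}.

This last step goes in one direction only, so it gives no information on the size of the lower bounds for the error. It suggests the following question. \emph{Can a rough activation produce rapidly decaying eigenvalues, or can the regularity of the activation be read off from the spectrum?}

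No general principle decides this, since an operator of rank one can have an arbitrarily rough kernel. Ridge structure alone does not decide it either. Let inputs and weights be uniform on the unit circle, omit the bias, and define $\sigma(\cos\vartheta)=\sum_l2^{-l}\cos(4^l\vartheta)$. This activation is nowhere differentiable in $(-1,1)$, yet the feature operator is a convolution whose singular values decay geometrically.

We show that such examples disappear as soon as $(\bk,b)$ has a density, as it does under the usual uniform sampling from a box. The eigenvalues are then controlled from both sides by one univariate quantity. Let $T$ be the interval of values taken by $\bk^\top\bx+b$, and fix intervals $J\Subset T\Subset I$. Write $e_n(\sigma;U)$ and $E_n(\sigma;U)$ for the errors of best approximation of $\sigma$ by polynomials of degree at most $n$ in $H^{-d/2}(U)$ and $L^2(U)$, respectively. The following list outlines the results, with degrees rounded to integers. Section~\ref{sec:main} contains the full statements.

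\begin{itemize}
\item \textbf{Two-sided bounds for every activation.} For $r\ge1$,
\[
c\sup_{n\ge Cj^{1/d}}n^{2r}e_n(\sigma;J)^2\;\le\;\tmu_j^{(r)}\;\le\;C\sup_{n\ge j^{1/d}/4}n^{2r}e_n(\sigma;I)^2,\qquad j\ge3^d,
\]
where $c$ and $C$ do not depend on $\sigma$ or $j$. The same holds for $r=0$ if $\overline J$ lies in the range of the bias at $\bk=\bm0$. For second-order elliptic Dirichlet problems, the residual eigenvalues obey these bounds with $r=2$.

\item \textbf{Near-optimality of polynomials.} The least mean squared distance from a random feature to an $m$-dimensional subspace of $L^2(\Omega)$ is $\sum_{j>m}\tmu_j^{(0)}$, and
\[
c\,E_{Cm^{1/d}}(\sigma;J)^2\;\le\;\sum_{j>m}\tmu_j^{(0)}\;\le\;C\,E_{m^{1/d}-1}(\sigma;T)^2 .
\]
The upper bound is attained by a space of polynomials. Up to constants and the passage from $T$ to $J$, no subspace does better, even if it is designed for the given activation.

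\item \textbf{Recovery of activation regularity from the eigenvalues.} The decay $\tmu_j^{(r)}\lesssim e^{-cj^{1/d}}$ implies that $\sigma$ is analytic on $T$. There are matching direct and inverse statements for Sobolev, Besov, $C^\infty$, Gevrey and entire activations. Thus a worst-case RFM error of order $e^{-cm^{1/d}}$ is impossible without analyticity, however the features and collocation points are selected.
\end{itemize}

The main work is the lower bound, which has three steps. First, a dimension count gives a frequency-localized function that is almost orthogonal to the features. Averaging over $\bk$ turns it into a compactly supported filter that controls the high frequencies of $\sigma$, up to an exponentially small remainder. This remainder may be far larger than the eigenvalue when $\sigma$ is very smooth. Second, we prove a crude bound for polynomial activations by comparing coefficients. Third, we combine the two estimates on shrinking intervals, and an iteration removes the remainder completely.

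\subsection{Related Work}

\textbf{Spectra of neural kernels.} On the sphere, the Funk--Hecke formula expresses the eigenvalues through the Gegenbauer coefficients of the activation \cite{Bach}. Wu and Long \cite{WL} use it to estimate eigenvalue tails and Kolmogorov widths. Holzm\"uller and Sch\"olpple \cite{HS}, extending Bietti and Bach \cite{BB}, obtain the exact algebraic decay on the sphere for activations that are smooth away from the origin. Li, Mao and Xu \cite{LMX} obtain two-sided exponential estimates there for analytic activations with a pair of simple imaginary poles. On Euclidean domains, sharp results are available for $\mathrm{ReLU}^k$ \cite{SX,LiuMX} and for kernels that reduce to dot-product kernels with algebraic decay \cite{LYCL}. Trigonometric features are studied in \cite{MY}. These works start from a specified class of activations, and most use rotation or translation invariance. Our bounds require neither, and we know of no earlier estimate that recovers the regularity of an arbitrary activation from the ordered eigenvalues.

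\textbf{Regularity and singular values.} Upper bounds for singular values in terms of kernel smoothness are classical \cite{BS}. The estimates of \cite{CLP}, which is the work closest to ours, rest on those of Volkov \cite{Volkov}. They allow any parameter distribution on a compact set, a generality in which no converse holds (Remark~\ref{rem:scope}). The model for an inverse theorem is Peller's description of Hankel operators in Schatten classes by Besov spaces \cite{Peller}. Singular values of Hankel operators correspond to rational approximation, which can converge very quickly for singular functions. In our setting the variable slope $\bk$ leads to polynomial approximation instead.

\textbf{Universality and ridgelet analysis.} Leshno, Lin, Pinkus and Schocken \cite{LLPS} showed that, under mild conditions, polynomials are the only activations that fail to be universal. Our lower bound is a stability statement in the same spirit: if the features are close to an $m$-dimensional space, then $\sigma$ is comparably close to a polynomial of degree $O(m^{1/d})$. Several of our tools are borrowed. Extracting monomials through the parameters, as in Lemma~\ref{lem:coeff}, goes back to \cite{LLPS,Mhaskar}. The Fourier computation in Lemma~\ref{lem:filter} is the one behind ridgelet reconstruction formulas \cite{Candes,SM}. Cutoffs whose order grows with the frequency are due to Ehrenpreis; see \cite[Sections~1.4 and~8.4]{Hormander}. The iteration over scales follows the absorption arguments of elliptic regularity theory \cite{Simon}.

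\subsection{Notations}

All intervals are bounded and open, $I_R=(-R,R)$, and $U'\Subset U$ means $\overline{U'}\subset U$. The space of univariate polynomials of degree at most $n$ is $\cP_n$, and $h\perp\cP_n$ means that $\int hp=0$ for all $p\in\cP_n$. Function spaces are taken over $\mathbb C$, which does not affect singular values. We set $\hat v(\bo)=\int v(\bx)e^{-\ii\bo^\top\bx}\dd\bx$, extending $v$ by zero when necessary. On the line, $\|h\|_{H^\alpha}^2=(2\pi)^{-1}\int(1+\xi^2)^\alpha|\hat h(\xi)|^2\dd\xi$, and $K(D)$ is the Fourier multiplier with symbol $K$. We write $f_{t,\lambda}=f(t+\lambda\,\cdot)$. The letter $\pi$ also denotes the parameter distribution, as in \cite{CLP}. Positive constants $c,C$ may change from line to line. Outside Section~\ref{sec:reg} and Appendix~\ref{app:reg}, the constants in our estimates never depend on the activation or on running indices.

Sections~\ref{sec:pre} and~\ref{sec:setting} fix the tools and the setting. The results are stated in Section~\ref{sec:main}, the eigenvalue bounds are proved in Section~\ref{sec:analysis}, and Section~\ref{sec:concl} concludes. Appendix~\ref{app:aux} collects lemmas on polynomials, and Appendix~\ref{app:reg} derives the regularity statements.

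\section{Preliminaries}\label{sec:pre}

\subsection{Singular Values}

Let $s_1(S)\ge s_2(S)\ge\cdots\ge0$ be the singular values of a compact operator between Hilbert spaces, with zeros included. We use the min--max principle and the inequalities
\begin{equation}\label{eq:fan}
s_{i+j-1}(S+S')\le s_i(S)+s_j(S'),\qquad s_{i+j-1}(SS')\le s_i(S)s_j(S');
\end{equation}
see \cite[Chapter~II]{GK}. Composition with a bounded operator multiplies singular values by at most its norm. In particular, restricting an integral kernel to a product of subsets does not increase them.

\subsection{Polynomial Approximation in a Negative Norm}

\begin{definition}
For an interval $U$ and $f\in L^2(U)$, denote the $H^{-d/2}(U)$ norm by
\[
\|f\|_U:=\sup\Bigl\{\Bigl|\int fh\Bigr|:\ h\in C_c^\infty(U),\ \|h\|_{H^{d/2}}\le1\Bigr\}.
\]
For integers $n,r\ge0$ and real $y>0$, define
\[
e_n(f;U):=\min_{p\in\cP_n}\|f-p\|_U,\qquad E_n(f;U):=\min_{p\in\cP_n}\|f-p\|_{L^2(U)},
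\]
and
\[
\Lambda_r(f;U,y):=\sup_{n\ge y}\,n^{2r}e_n(f;U)^2 .
\]
\end{definition}

In particular, $\Lambda_0(f;U,y)=e_{\lceil y\rceil}(f;U)^2$. The norm $\|f\|_U$ is at most $\|f\|_{L^2(U)}$, increases with $U$, and is invariant under translations. A dilation changes it by a factor bounded in terms of the dilation ratio. Since multiplication by a test function is bounded on $H^{d/2}$, we have
\begin{equation}\label{eq:local}
\|\chi f\|_{H^{-d/2}}\le C_\chi\|f\|_U\quad\text{for }\chi\in C_c^\infty(U),\qquad \|f\|_U\le C\sum_i\|f\|_{U_i},
\end{equation}
whenever finitely many intervals $U_i$ cover $\overline U$. We also have the dual formula
\begin{equation}\label{eq:dual}
e_n(f;U)=\sup\Bigl\{\Bigl|\int fh\Bigr|:\ h\in C_c^\infty(U),\ h\perp\cP_n,\ \|h\|_{H^{d/2}}\le1\Bigr\}.
\end{equation}
Indeed, restrict $h\mapsto\int fh$ to the test functions annihilating $\cP_n$. A norm-preserving Hahn--Banach extension of this restriction differs from $f$ by an element of $\cP_n$.

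\section{Problem Setting}\label{sec:setting}

\subsection{Random Features and Their Eigenvalues}

\begin{assumption}\label{ass:pi}
The sets $\Omega\subset\RR^d$ and $\Theta\subset\RR^{d+1}$ are nonempty, bounded, open and connected. The probability measure $\pi$ on $\Theta$ has a bounded Lebesgue density, which is bounded away from zero on each compact subset of $\Theta$.
\end{assumption}

This assumption is in force throughout. Define
\[
T:=\{\bk^\top\bx+b:\ \bx\in\Omega,\ (\bk,b)\in\Theta\},\qquad T_0:=\{b:\ (\bm0,b)\in\Theta\}.
\]
Then $T$ is an interval, and the features depend only on $\sigma|_T$. The set $T_0\subset T$ is open and may be empty. We fix intervals $J\Subset T\Subset I$.

Let $r\ge0$ be an integer and $\sigma\in H^r(I)$. The feature operator is
\[
\Phi^\sigma_r:L^2(\pi)\to H^r(\Omega),\qquad (\Phi_r^\sigma a)(\bx)=\int_\Theta\sigma(\bk^\top\bx+b)\,a(\bk,b)\dd\pi(\bk,b).
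\]
Integrating first in $b$ shows that
\begin{equation}\label{eq:HS}
\|\Phi_r^\sigma\|_{\mathrm{HS}}^2=\int_\Theta\|\phi(\cdot,\bm\theta)\|_{H^r(\Omega)}^2\dd\pi\le C\|\sigma\|_{H^r(T)}^2 .
\end{equation}
We study $\tmu_j^{(r)}:=s_j(\Phi_r^\sigma)^2$. These are the eigenvalues on $L^2(\pi)$ of the kernel $\langle\phi(\cdot,\bm\theta),\phi(\cdot,\bm\theta')\rangle_{H^r(\Omega)}$ considered in \cite{CLP}. The image of the unit ball of $L^2(\pi)$ under $\Phi_r^\sigma$ is the unit ball of the reproducing kernel Hilbert space $\mathcal H_k$ of the features.

\subsection{PDE Residual}

For a linear boundary value problem with interior operator $\cL$, boundary operator $\cB$, reference measures $\rho_I,\rho_B$ and penalty $\eta>0$, put
\[
\|v\|_{\cR_\eta}^2:=\|\cL v\|_{L^2(\rho_I)}^2+\eta\|\cB v\|_{L^2(\rho_B)}^2 .
\]

\begin{assumption}\label{ass:pde}
There is an integer $r_0\ge1$ such that, for every domain $\Omega'\Subset\Omega$,
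\[
c_{\Omega'}\|v\|_{H^{r_0}(\Omega')}\le\|v\|_{\cR_\eta}\le C\|v\|_{H^{r_0}(\Omega)},\qquad v\in H^{r_0}(\Omega).
\]
\end{assumption}

For example, consider a uniquely solvable Dirichlet problem for a second-order uniformly elliptic operator, with smooth boundary and smooth coefficients. Let $\rho_I$ and $\rho_B$ have densities bounded above and away from zero. Then Assumption~\ref{ass:pde} holds with $r_0=2$. The right inequality follows from the trace theorem. The left one follows from the stability bound $\|v\|_{L^2(\Omega)}\le C\|v\|_{\cR_\eta}$, recalled in \cite[Remark~1]{CLP}, and the interior estimate $\|v\|_{H^2(\Omega')}\le C(\|\cL v\|_{L^2(\Omega)}+\|v\|_{L^2(\Omega)})$ \cite[Theorem~9.11]{GT}.

For $\sigma\in H^{r_0}(I)$, let $\tmu_j^{(\cR_\eta)}$ be the squared singular values of $\Phi_{r_0}^\sigma$ when its values are measured in $\|\cdot\|_{\cR_\eta}$.

\section{Main Results}\label{sec:main}

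\subsection{Sobolev Eigenvalues}

In this subsection the constants depend only on $\Omega$, $\pi$, $r$, $I$ and $J$. We begin with the upper bound.

\begin{theorem}\label{thm:upper}
For every $\sigma\in H^r(I)$ and $j\ge3^d$,
\[
\tmu_j^{(r)}\le C\,\Lambda_r\bigl(\sigma;I,\tfrac14j^{1/d}\bigr).
\]
\end{theorem}

The reverse inequality is the principal result of the paper.

\begin{theorem}\label{thm:lower}
Suppose that $r\ge1$, or that $r=0$ and $J\Subset T_0$. For every $\sigma\in H^r(I)$ and $j\ge1$,
\begin{equation}\label{eq:lower}
\tmu_j^{(r)}\ge c\,\Lambda_r\bigl(\sigma;J,Cj^{1/d}\bigr).
\end{equation}
For $r=0$ and an arbitrary $J\Subset T$, we have
\begin{equation}\label{eq:lower0}
\sum_{l\ge0}\tmu^{(0)}_{2^{ld}j}\ge c\,\Lambda_0\bigl(\sigma;J,Cj^{1/d}\bigr).
\end{equation}
\end{theorem}

For tails of the eigenvalue sequence, the negative norm is replaced by the $L^2$ norm. By the singular value decomposition,
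\[
\sum_{j>m}\tmu_j^{(0)}=\min_{\dim V\le m}\int_\Theta\operatorname{dist}_{L^2(\Omega)}\bigl(\phi(\cdot,\bm\theta),V\bigr)^2\dd\pi(\bm\theta);
\]
see, e.g., \cite{WL}. The next theorem therefore also bounds the Kolmogorov widths of every such ridge dictionary from below.

\begin{theorem}\label{thm:tail}
For every $\sigma\in L^2(I)$ and $m\ge1$,
\[
c\,E_{\lceil Cm^{1/d}\rceil}(\sigma;J)^2\le\sum_{j>m}\tmu_j^{(0)}\le C\,E_{\lfloor m^{1/d}\rfloor-1}(\sigma;T)^2 .
\]
\end{theorem}

\begin{remark}\label{rem:scope}
The lower bounds persist when $\pi$ is replaced by a larger measure. By restriction to a box, they thus apply to Gaussian parameters and any $J$, provided the feature operator is compact. They fail for general singular measures. For $d=1$, the features $\cos(x+b)$ with fixed slope span a two-dimensional space, and so do the features $\max\{kx,0\}$ without bias on $(-1,1)$.
\end{remark}

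\subsection{PDE Eigenvalues}

\begin{theorem}\label{thm:pde}
Under Assumption~\ref{ass:pde}, for every $\sigma\in H^{r_0}(I)$ and $j\ge3^d$,
\[
c\,\Lambda_{r_0}\bigl(\sigma;J,Cj^{1/d}\bigr)\le\tmu_j^{(\cR_\eta)}\le C\,\Lambda_{r_0}\bigl(\sigma;I,\tfrac14j^{1/d}\bigr).
\]
The left inequality holds for all $j\ge1$. The constants do not depend on $\sigma$ or $j$.
\end{theorem}

\begin{remark}[An explicit lower bound for RFM]\label{rem:rfm}
Let $\mathcal E_{m,n}$ be the least worst-case squared residual, over the unit ball of $\mathcal H_k$, that can be achieved with $m$ features and $n$ collocation values. Suppose that these values are well defined as in \cite{CLP}, and that the proportions of interior and boundary points are fixed. Then \cite[Corollary~7]{CLP} gives $\mathcal E_{m,n}\ge c\,\tmu^{(\cR_\eta)}_{\min\{m,n\}+1}$. Hence
\[
\mathcal E_{m,n}\ge c\,N^{2r_0}e_N(\sigma;J)^2,\qquad N=\bigl\lceil C\min\{m,n\}^{1/d}\bigr\rceil ,
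\]
for every choice of parameters and points.
\end{remark}

Theorems~\ref{thm:upper}--\ref{thm:pde} are proved in Section~\ref{sec:analysis}.

\subsection{Activation Regularity Induced by Eigenvalue Decay}\label{sec:reg}

In this subsection, $\mu_j$ denotes either $\tmu_j^{(r)}$ with $r\ge0$ or, under Assumption~\ref{ass:pde}, $\tmu_j^{(\cR_\eta)}$ with $r=r_0$. Constants may now depend on $\sigma\in H^r(I)$. A function is Gevrey of order $\gamma\ge1$ on a compact interval if $|f^{(\nu)}|\le C^{\nu+1}(\nu!)^\gamma$ there for all $\nu$. The case $\gamma=1$ is analyticity.

\begin{theorem}\label{thm:reg}
Let $\alpha>r$ and $\gamma\ge1$ be real, and consider any row of Table~\ref{tab}.
\begin{enumerate}
\item[(i)] If $\sigma$ has the stated regularity on $\overline I$, then the eigenvalues have the stated decay.
\item[(ii)] If the eigenvalues have the stated decay, then $\sigma$ has the stated regularity on every compact subinterval of $T$, after modification on a null set.
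\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering\small
\caption{Regularity and eigenvalue decay. The last column lists the classical rates of polynomial approximation used in Appendix~\ref{app:reg}.}\label{tab}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Activation & Eigenvalues & Errors $E_n$\\
\midrule
$H^\alpha$ & $\sum_jj^{2(\alpha-r)/d}\mu_j<\infty$ & $\sum_l4^{l\alpha}E_{2^l}^2<\infty$\\
$B^\alpha_{2,\infty}$ & $O(j^{-1-2(\alpha-r)/d})$ & $O(n^{-\alpha})$\\
$C^\infty$ & $O(j^{-t})$ for all $t$ & $O(n^{-t})$ for all $t$\\
Gevrey of order $\gamma$ & $O(e^{-cj^{1/(\gamma d)}})$ for some $c>0$ & $O(e^{-cn^{1/\gamma}})$ for some $c>0$\\
entire & $O(e^{-cj^{1/d}})$ for all $c$ & $O(e^{-cn})$ for all $c$\\
entire of finite order & $O(e^{-cj^{1/d}\log j})$ for some $c>0$ & $O(e^{-cn\log n})$ for some $c>0$\\
polynomial & eventually zero & eventually zero\\
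\bottomrule
\end{tabular}
\end{table}

The last three rows are exact equivalences for $\sigma|_T$, by analytic continuation. The fourth row with $\gamma=1$ is the converse of \cite[Theorem~8(ii)]{CLP}. With Remark~\ref{rem:rfm}, it shows that $\mathcal E_{m,m}\lesssim e^{-cm^{1/d}}$ requires an activation that is analytic on $T$. The table also shows that the hypothesis $\mu_j\asymp\tau^{-j^{1/d}}$ with $\tau>1$ in \cite[Assumption~1]{CLP} can hold only if $\sigma|_T$ is analytic and has no entire extension. It fails for the sine, error function and GELU activations.

Since the bounds apply to each index, they also give exact orders.

\begin{corollary}\label{cor:kink}
Let $\sigma(t)=\sigma_0(t)+\sigma_1(t)(t-t_0)_+^k$, where $k\ge r$ is an integer, $\sigma_0,\sigma_1\in C^\infty(\RR)$, $t_0\in T$ and $\sigma_1(t_0)\ne0$. Then
\[
\mu_j\asymp j^{-1-\frac{2(k-r)+1}{d}}.
\]
\end{corollary}

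Thus the Sobolev and PDE exponents for $\mathrm{ReLU}^k$ in \cite[Theorem~9]{CLP} are attained whenever Assumptions~\ref{ass:pi} and~\ref{ass:pde} hold and $0\in T$. Theorem~\ref{thm:reg} and Corollary~\ref{cor:kink} are proved in Appendix~\ref{app:reg}.

\section{Upper and Lower Bound Analysis}\label{sec:analysis}

We first prove the upper bound. We then establish an inverse inequality for a model operator and transfer it to $\Phi_r^\sigma$.

\subsection{Upper Bound Analysis}

Given $\chi\in C_c^\infty(U)$ and $f\in L^2(U)$, define the frequency tail
\begin{equation}\label{eq:tau}
\tau_f(y)^2:=\int_{|\xi|\ge y}|\widehat{\chi f}(\xi)|^2(1+\xi^2)^{-d/2}\dd\xi .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Set $N=\lceil j^{1/d}/4\rceil$, so that $(N+1)^d<j$. Let $p\in\cP_N$ attain $e_N(\sigma;I)$, and put $f=\sigma-p$. Choose $\chi\in C_c^\infty(I)$ equal to one on $T$, and put $F=\chi f$. The range of $\Phi_r^p$ consists of polynomials of degree at most $N$, so its rank is less than $j$. Hence $\tmu_j^{(r)}\le\|\Phi_r^F\|^2$.

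Let $|\bm\beta|\le r$. The adjoint of $\partial^{\bm\beta}\Phi_r^F:L^2(\pi)\to L^2(\Omega)$ maps $v$ to
\[
\bk^{\bm\beta}\int_\Omega F^{(|\bm\beta|)}(\bk^\top\bx+b)v(\bx)\dd\bx .
\]
Take $\|v\|_{L^2(\Omega)}=1$, and let $R_0\ge1$ bound $|\bk|$ on $\Theta$. By Plancherel's theorem in $b$, the squared $L^2(\pi)$ norm of this function is at most
\[
C\int_\RR|\hat F(\xi)|^2\int_{|\bk|\le R_0}|\xi\bk|^{2|\bm\beta|}|\hat v(-\xi\bk)|^2\dd\bk\dd\xi .
\]
Since $|\hat v|\le|\Omega|^{1/2}$, the part with $|\xi|\le1$ is at most $C\|f\|_I^2$ by \eqref{eq:local}. After the substitution $\bo=-\xi\bk$, the remaining part is a constant times
\[
\int_{\RR^d}|\hat v(\bo)|^2|\bo|^{2|\bm\beta|}\int_{|\xi|\ge\max\{1,|\bo|/R_0\}}|\hat F(\xi)|^2|\xi|^{-d}\dd\xi\dd\bo\le C\sup_{y\ge1}y^{2r}\tau_f(y)^2 .
\]
We have $\|f\|_I=e_N(\sigma;I)$ and $e_i(f;I)=e_{\max\{i,N\}}(\sigma;I)$. Lemma~\ref{lem:tails} therefore gives
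\[
y^r\tau_f(y)\le Cy^re_{\max\{\lfloor cy\rfloor,N\}}(\sigma;I)+Ce_N(\sigma;I)\le C\sup_{n\ge N}n^re_n(\sigma;I).
\]
Summing over $\bm\beta$ completes the proof.
\end{proof}

\subsection{A Model Operator}\label{sec:model}

In Sections~\ref{sec:model}--\ref{sec:remove}, constants depend only on $d$ and on any parameters shown as subscripts. Let $Q=(-1,1)^d$, and let $A\subset\RR^d$ be either the \emph{ball} $\{|\bk|_1<1\}$ or the \emph{shell} $\{\frac1{16}<|\bk|_1<1\}$. For $R\ge3$ and $f\in L^2(I_R)$, define the Hilbert--Schmidt operator
\[
S_{f,R}:L^2(Q)\to L^2(A\times I_{R-1}),\qquad (S_{f,R}v)(\bk,b)=\int_Qf(\bk^\top\bx+b)v(\bx)\dd\bx .
\]
For integers $N\ge1$, set
\[
\eps_N(f,R):=
\begin{cases}
s_{N^d}(S_{f,R})&\text{for the ball},\\[2pt]
\bigl(\sum_{l\ge0}s_{(2^lN)^d}(S_{f,R})^2\bigr)^{1/2}&\text{for the shell}.
\end{cases}
\]
This quantity is nonincreasing in $N$ and nondecreasing in $R$. Our goal is the following inequality.

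\begin{proposition}\label{prop:model}
For each integer $L\ge1$ there is a constant $C_L$ such that
\[
e_n(f;I_L)\le C_L\,\eps_N(f,L+15)
\]
for all $f\in L^2(I_{L+15})$, $N\ge1$ and $n\ge C_LN$.
\end{proposition}

We record three elementary properties. First, restricting the kernel to $\bx\in\lambda Q$ and $b\in t+\lambda I_4$ and rescaling gives
\begin{equation}\label{eq:scale}
s_j(S_{f_{t,\lambda},5})\le\lambda^{-(d+1)/2}s_j(S_{f,R})\qquad\text{if }0<\lambda\le1\text{ and }t+\lambda I_4\subset I_{R-1}.
\end{equation}
Second, let $a(\bk,b)$ have bounded $b$-derivatives of all orders and vanish for $b$ outside a compact subset of $I_{R-1}$. The function $H(t)=\int_A\int_Qv(\bx)a(\bk,t-\bk^\top\bx)\dd\bx\dd\bk$ then lies in $C_c^\infty(I_R)$, and
\begin{equation}\label{eq:slice}
\iint(S_{f,R}v)\,a\dd\bk\dd b=\int fH,\qquad \hat H(\xi)=\int_A\hat v(\xi\bk)\,\hat a(\bk,\xi)\dd\bk ,
\end{equation}
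where $\hat a$ is the transform in $b$. Third, we have $\int_A|\hat v(\xi\bk)|^2\dd\bk\le C\min\{1,|\xi|^{-d}\}\|v\|_{L^2}^2$. The Cauchy--Schwarz inequality thus gives $\|H\|_{H^{d/2}}\le C\|v\|_{L^2}\|a\|_{L^2}$. Since such functions $a$ are dense,
\begin{equation}\label{eq:opnorm}
\|S_{f,R}\|\le C\|f\|_{I_R}.
\end{equation}

\subsection{An Inverse Inequality with a Remainder}

For an integer $P\ge1$, let $W_P$ be the space of functions
\[
w(\bx)=\mathbf 1_Q(\bx)\prod_{i=1}^d(1+\cos\pi x_i)^P\sum_{\bm\nu\in\mathbb Z^d,\ |\bm\nu|_\infty\le P}c_{\bm\nu}e^{\ii\pi\bm\nu^\top\bx}.
\]
Its dimension is $(2P+1)^d$. On $Q$, each $w\in W_P$ is a trigonometric polynomial of degree at most $2P$ in each variable, and it vanishes to order $2P$ on each face. Parseval's identity therefore gives $\|\partial_i^{2P}w\|_{L^2(\RR^d)}\le(2\pi P)^{2P}\|w\|_{L^2}$. It follows that
\begin{equation}\label{eq:conc}
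\int_{|\omega_i|\ge4\pi P}|\hat w|^2\le16^{-P}\int_{\RR^d}|\hat w|^2,\qquad i=1,\dots,d.
\end{equation}
The next lemma turns a small singular value into a local filter that almost annihilates $f$.

\begin{lemma}\label{lem:filter}
Let $f\in L^2(I_R)$, $P\ge1$ and $y=16\pi dP$. There is a function $K:\RR\to[-1,1]$ with the following properties.
\begin{enumerate}
\item[(i)] $|1-K(\xi)|\le2d\,16^{-P}$ for $y\le|\xi|\le8y$. For the ball, this holds for all $|\xi|\ge y$.
\item[(ii)] If $h\in C_c^\infty(I_{R-2})$, then $K(D)h\in C_c^\infty(I_R)$ and
\[
\Bigl|\int(f-p)\,K(D)h\Bigr|\le s_{P^d}(S_{f,R})\,\|h\|_{H^{d/2}}\qquad\text{for all }p\in\cP_P .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(2P+1)^d>(P+1)^d+P^d-1$, there is a nonzero $v\in e^{3\ii yx_1/4}W_P$ that annihilates all polynomials of degree at most $P$ and is orthogonal to the first $P^d-1$ right singular vectors of $S_{f,R}$. Normalize it by $\int|\hat v|^2=1$. Then $\|v\|_{L^2}\le1$, and
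\begin{equation}\label{eq:small}
\|S_{f-p,R}\,v\|=\|S_{f,R}\,v\|\le s_{P^d}(S_{f,R}),\qquad p\in\cP_P .
\end{equation}
Define
\[
K(\xi):=\int_{|\xi|A}|\hat v(\bo)|^2(\operatorname{sgn}\omega_1)^d\dd\bo .
\]
By \eqref{eq:conc}, the mass of $|\hat v|^2$ outside the open cube with center $(3y/4,0,\dots,0)$ and half-width $4\pi P$ is at most $d\,16^{-P}$. On this cube, $\omega_1>0$ and $y/2<|\bo|_1<y$. The cube is therefore contained in $|\xi|A$ for the stated values of $\xi$, which proves (i).

For (ii), apply \eqref{eq:slice} to $f-p$ with
\[
a(\bk,b)=(\operatorname{sgn}k_1)^d(-\ii)^d\int_Q\overline{v(\bx)}\,h^{(d)}(b+\bk^\top\bx)\dd\bx .
\]
This function is admissible, and $\hat a(\bk,\xi)=(\operatorname{sgn}k_1)^d\xi^d\hat h(\xi)\overline{\hat v(\xi\bk)}$. The substitution $\bo=\xi\bk$ gives
\[
\hat H(\xi)=\hat h(\xi)\,\xi^d\int_A|\hat v(\xi\bk)|^2(\operatorname{sgn}k_1)^d\dd\bk=K(\xi)\hat h(\xi),
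\]
so $H=K(D)h$. The same substitution gives $\|a\|_{L^2}^2\le(2\pi)^{-1}\int|\xi|^d|\hat h|^2\le\|h\|_{H^{d/2}}^2$. Now use \eqref{eq:small}.
\end{proof}

\begin{lemma}\label{lem:fine}
Let $L,P\ge1$ be integers, $f\in L^2(I_{L+4})$ and $n\ge10^3dLP$. Then
\[
e_n(f;I_L)\le2\eps_P(f,L+4)+C_L16^{-P}e_P(f;I_{L+4}).
\]
\end{lemma}

\begin{proof}
Let $p\in\cP_P$ attain $e_P(f;I_{L+4})$. By \eqref{eq:dual}, it suffices to estimate $\int(f-p)h$ for $h\in C_c^\infty(I_L)$ with $h\perp\cP_n$ and $\|h\|_{H^{d/2}}\le1$. Put $P_l=2^lP$ and $y_l=16\pi dP_l$. Let $K_l$ be given by Lemma~\ref{lem:filter} for $P_l$ and $R=L+4$. Since $3y_0\le n/(6L)$, Lemma~\ref{lem:moments} yields
\begin{equation}\label{eq:lowfreq}
\|\mathbf 1_{[-3y_0,3y_0]}(D)h\|_{H^{d/2}}\le C_L16^{-P}.
\end{equation}

\emph{The ball.} Write $h=K_0(D)h+(1-K_0)(D)h$. Lemma~\ref{lem:filter}(ii) bounds the contribution of the first term by $\eps_P(f,L+4)$. The second term lies in $C_c^\infty(I_{L+4})$. By \eqref{eq:lowfreq} and Lemma~\ref{lem:filter}(i), its $H^{d/2}$ norm is at most $C_L16^{-P}$. This proves the claim.

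\emph{The shell.} Each filter now covers only one band, so we decompose $h$. Choose $g_l$ in the one-dimensional version of $W_{P_l}$ with $\int|\hat g_l|^2=1$, and set
\[
\Psi_l=\mathbf 1_{[-2y_l,2y_l]}*|\hat g_l|^2,\qquad \Delta_l=\Psi_{l+1}-\Psi_l .
\]
The convolution kernel of $\Psi_l(D)$ is supported in $[-2,2]$, so $\Psi_l(D)h\in C_c^\infty(I_{L+2})$. We have $0\le\Psi_l\le1$. By \eqref{eq:conc}, $\Psi_l\ge1-16^{-P_l}$ for $|\xi|\le y_l$, and $\Psi_l\le16^{-P_l}$ for $|\xi|\ge3y_l$. Hence $|\Delta_l|\le1$ everywhere, and $|\Delta_l|\le16^{-P_l}$ outside the band $y_l\le|\xi|\le6y_l$. Each $\xi$ belongs to at most three bands. Consequently,
\[
\sum_l|\Delta_l|^2\le4,\qquad |(1-K_l)\Delta_l|\le2d\,16^{-P_l}.
\]
Since $\Psi_l\to1$ pointwise, we have in $L^2$
\[
h=\sum_{l\ge0}K_l(D)\Delta_l(D)h+\Bigl[\Psi_0(D)h+\sum_{l\ge0}\bigl((1-K_l)\Delta_l\bigr)(D)h\Bigr].
\]
By Lemma~\ref{lem:filter}(ii) and the Cauchy--Schwarz inequality, the first sum contributes at most
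\[
\sum_ls_{P_l^d}(S_{f,L+4})\,\|\Delta_l(D)h\|_{H^{d/2}}\le2\eps_P(f,L+4).
\]
The terms in brackets lie in $C_c^\infty(I_{L+4})$. By \eqref{eq:lowfreq} and the bounds above, their $H^{d/2}$ norms sum to at most $C_L16^{-P}$. This proves the claim.
\end{proof}

\subsection{Removing the Remainder}\label{sec:remove}

The remainder in Lemma~\ref{lem:fine} involves a lower degree and a larger interval than the left-hand side, so it cannot be absorbed directly. We need a second estimate, which allows an exponential loss but has no remainder. We begin with polynomials.

\begin{lemma}\label{lem:coeff}
Let $N\ge1$ and $M\ge dN$ be integers, and let $q(t)=\sum_{i\le3M}c_it^i$. Then
\[
\max_{i>M}|c_i|\le C^Ms_{N^d}(S_{q,5}).
\]
\end{lemma}

\begin{proof}
Let $V$ be the $N^d$-dimensional space of polynomials on $Q$ of degree less than $N$ in each variable. Its elements have total degree at most $M$. For $v\in V$, the function $S_{q,5}v$ is a polynomial in $(\bk,b)$ of degree at most $3M$. If $M<i\le3M$ and $|\bm\beta|\le M$, its coefficient of $\bk^{\bm\beta}b^{i-|\bm\beta|}$ is
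\[
c_i\,\frac{i!}{\bm\beta!\,(i-|\bm\beta|)!}\int_Q\bx^{\bm\beta}v(\bx)\dd\bx .
\]
The multinomial factor is at least one. Lemma~\ref{lem:poly}(iii), on a fixed cube inside $A\times I_4$, thus gives $|c_i|\,|\int_Q\bx^{\bm\beta}v|\le C^M\|S_{q,5}v\|$. Expanding $\bar v$ in monomials and applying the same lemma on $Q$ gives
\[
\|v\|^2=\int_Q\bar v\,v\le C^M\|v\|\max_{|\bm\beta|\le M}\Bigl|\int_Q\bx^{\bm\beta}v\Bigr| .
\]
Hence $|c_i|\,\|v\|\le C^M\|S_{q,5}v\|$ on $V$, and the min--max principle applies.
\end{proof}

For a general smooth function, shrinking the interval by a factor $\kappa$ reduces the error of approximation from $\cP_M$ by about $\kappa^{M+1}$. The next lemma shows that a small singular value improves this to $\kappa^{2M}$.

\begin{lemma}\label{lem:decay}
Let $\kappa=4^{-B}$, where the integer $B$ is sufficiently large in terms of $d$. For $f\in L^2(I_5)$ and $M\ge dN$,
\[
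e_M(f_{0,\kappa};I_5)\le C_\kappa C^M\bigl(\eps_N(f,5)+\kappa^{2M}e_M(f;I_5)\bigr),
\]
where $C$ does not depend on $\kappa$.
\end{lemma}

\begin{proof}
Put $C_1=10^3d$ and require $(5C_1B)^3\kappa\le1/2$. Write
\[
\eps=\eps_N(f,5),\qquad X=e_M(f;I_5),\qquad \delta=\eps+\kappa^{2M}X,\qquad n=C_1BM .
\]
Since $16^{-BM}=\kappa^{2M}$, Lemma~\ref{lem:fine} with $L=1$ and $P=BM$ gives $e_n(f;I_1)\le C\delta$. Let $p_0\in\cP_M$ attain $X$, and let $p\in\cP_n$ be a best approximation to $f-p_0$ in $\|\cdot\|_{I_1}$. Then
\[
\|f-p_0-p\|_{I_1}\le C\delta,\qquad \|p\|_{I_1}\le2X .
\]

We next lower the degree from $n$ to $3M$. By Lemma~\ref{lem:poly}(i),
\[
\|p\|_{L^\infty(I_1)}\le C(n+1)^{4d+2}X\le C_\kappa2^MX .
\]
By Lemma~\ref{lem:poly}(ii), for $i>3M$ the coefficient of $t^i$ in $p$ has modulus at most $(C_1B)^i\|p\|_{L^\infty(I_1)}$. Moreover,
\[
\sum_{i>3M}(5C_1B\kappa)^i\le(5C_1B\kappa)^{3M}\le2^{-M}\kappa^{2M}.
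\]
Deleting these terms therefore changes $p$ by at most $C_\kappa\kappa^{2M}X$ on $I_{5\kappa}\subset I_1$. After rescaling, we obtain $q=\sum_{i\le3M}c_it^i$ such that
\[
\|f_{0,\kappa}-q\|_{I_5}\le C_\kappa\delta .
\]

Finally, we lower the degree from $3M$ to $M$. By \eqref{eq:fan}, \eqref{eq:scale} and \eqref{eq:opnorm},
\[
s_{N^d}(S_{q,5})\le s_{N^d}(S_{f_{0,\kappa},5})+C\|f_{0,\kappa}-q\|_{I_5}\le C_\kappa\delta .
\]
Lemma~\ref{lem:coeff} gives $|c_i|\le C_\kappa C^M\delta$ for $M<i\le3M$. Deleting these terms changes $q$ by at most $2M\,5^{3M}C_\kappa C^M\delta$ on $I_5$, which proves the lemma.
\end{proof}

Returning from the short intervals to the original one costs only $(C/\kappa)^M$, by Lemma~\ref{lem:glue}. The net gain $(C\kappa)^M$ drives the iteration.

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Write $\eps=\eps_N(f,L+15)$. For $M\ge dN$ and integers $\nu\ge0$, put
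\[
X_\nu:=\sup\bigl\{e_M(f_{t,2^{-\nu}};I_5):\ |t|\le L+14-10\cdot2^{-\nu}\bigr\}.
\]
All intervals $t+2^{-\nu}I_5$ occurring here lie in $I_{L+14}$. Thus \eqref{eq:scale} applies to them with $R=L+15$, and
\begin{equation}\label{eq:apriori}
X_\nu\le2^{\nu/2}\|f\|_{L^2(I_{L+15})}.
\end{equation}
Let $\lambda=2^{-\nu}$, and let $t$ be admissible for $X_\nu$. Lemma~\ref{lem:glue}, applied to $f_{t,\lambda}$ with $R=5$ and $\rho=\kappa/2$, gives
\[
e_M(f_{t,\lambda};I_5)\le C_\kappa(120/\kappa)^M\sup_{|t'-t|\le5\lambda}e_M(f_{t',\kappa\lambda/2};I_5).
\]
Each such $t'$ is admissible for $X_{\nu+1}$. Applying Lemma~\ref{lem:decay} to $f_{t',\lambda/2}$ and using \eqref{eq:scale}, we obtain
\[
X_\nu\le C_\kappa(C_2/\kappa)^M\bigl(2^{\nu(d+1)/2}\eps+\kappa^{2M}X_{\nu+1}\bigr),
\]
where $C_2$ depends only on $d$.

We now fix the parameters in order. First choose $\kappa$ as in Lemma~\ref{lem:decay} with $C_2\kappa\le1/2$. Then choose an integer $M_0$ with $C_\kappa2^{-M_0}\le2^{-d-1}$. Both depend only on $d$. With $M=\max\{dN,M_0\}$, the last inequality becomes
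\[
X_\nu\le C^M2^{\nu(d+1)/2}\eps+2^{-d-1}X_{\nu+1}.
\]
By \eqref{eq:apriori}, $2^{-\nu(d+1)}X_\nu\to0$. Iteration therefore gives
\[
X_0\le C^M\eps\sum_{\nu\ge0}2^{-\nu(d+1)/2}\le2C^M\eps .
\]
Lemma~\ref{lem:glue} with $R=L+4$ and $\rho=1$ now yields
\[
e_M(f;I_{L+4})\le16^{B_LM}\eps
\]
for a positive integer $B_L$ depending only on $d$ and $L$. Apply Lemma~\ref{lem:fine} once more, with $P=B_LM$. The factor $16^{-P}$ cancels the exponential loss, so $e_n(f;I_L)\le C_L\eps$ for all $n\ge10^3dLB_LM$. Since $M\le CN$, the proof is complete.
\end{proof}

\subsection{Lower Bound Analysis}

We now compare the model operator with $\Phi_r^\sigma$. The comparison rests on the fact that an affine change of $\bx$ can be compensated by a linear change of $(\bk,b)$.

\begin{lemma}\label{lem:transfer}
Let $A$ be the shell, or let $A$ be the ball and $J\Subset T_0$. There are integers $L,\nu\ge1$ and numbers $t_0\in\RR$, $\lambda>0$, all independent of $\sigma$, such that $J=t_0+\lambda I_L$ and $f=\sigma_{t_0,\lambda}$ satisfies
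\[
s_{\nu j}(S_{f,L+15})^2\le Cj^{-2r/d}\tmu_j^{(r)},\qquad j\ge1 .
\]
\end{lemma}

\begin{proof}
Choose an interval $J'$ with $J\Subset J'\Subset T$, and with $J'\Subset T_0$ in the case of the ball. Fix $(\bk_1,t_1)\in\overline A\times\overline{J'}$. We claim that there are $\bx_0\in\Omega$, $(\bk_0,b_0)\in\Theta$ and an invertible matrix $G$ such that
\[
\bk_0^\top\bx_0+b_0=t_1,\qquad G^\top\bk_0=\bk_1 .
\]
If $\bk_1\ne\bm0$, the first equation can be solved because $t_1\in T$. Since $\Theta$ is open, we may take $\bk_0\ne\bm0$, and then $G$ exists. If $\bk_1=\bm0$, then $A$ is the ball, and we take $(\bk_0,b_0)=(\bm0,t_1)$ and $G$ the identity.

The substitutions
\[
\bx=\bx_0+G\bx',\qquad \bk=G^{-\top}\bk',\qquad b=b'-\bk^\top\bx_0
\]
have constant Jacobians and satisfy $\bk^\top\bx+b=\bk'^\top\bx'+b'$. They send a small neighborhood $O$ of $(\bk_1,t_1)$ into a compact subset of $\Theta$, and a small cube $\lambda_0Q$ into a ball $B_0\subset\Omega$. Let $S_O$ be the operator from $L^2(\lambda_0Q)$ to $L^2(O)$ with kernel $\sigma(\bk'^\top\bx'+b')$. The density of $\pi$ is bounded below on the image of $O$. Hence $s_j(S_O)\le Cs_j(\iota\Phi_r^\sigma)$, where $\iota:H^r(\Omega)\to L^2(B_0)$ is the restriction map. For $r\ge1$, the classical estimate for the Sobolev embedding on a ball gives $s_j(\iota)\le Cj^{-r/d}$. For $r=0$, we have $\|\iota\|\le1$. In both cases, by \eqref{eq:fan},
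\[
s_{2j-1}(S_O)^2\le Cj^{-2r/d}\tmu_j^{(r)} .
\]

Cover $\overline A\times\overline{J'}$ by finitely many such neighborhoods, let $\nu$ be twice their number, and take the smallest $\lambda_0$. The operator from $L^2(\lambda_0Q)$ to $L^2(A\times J')$ with the same kernel is a sum of $\nu/2$ restrictions of the operators $S_O$. By \eqref{eq:fan}, the square of its $(\nu j)$-th singular value is at most $Cj^{-2r/d}\tmu_j^{(r)}$.

Finally, let $t_0$ be the midpoint of $J$ and $\lambda=|J|/(2L)$. Take $L$ so large that $\lambda\le\lambda_0$ and $t_0+\lambda I_{L+15}\subset J'$. Restricting and rescaling as in \eqref{eq:scale} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $f$, $L$ and $\nu$ from Lemma~\ref{lem:transfer}, and $C_L$ from Proposition~\ref{prop:model}. Let $n\ge2C_L(\nu j)^{1/d}$, and set $N=\lfloor n/C_L\rfloor$ and $i=\lfloor N^d/\nu\rfloor$. Then $i\ge j$ and $i\ge cn^d$. For every $l\ge0$,
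\[
s_{(2^lN)^d}(S_{f,L+15})^2\le s_{\nu2^{ld}i}(S_{f,L+15})^2\le C(2^ln)^{-2r}\tmu^{(r)}_{2^{ld}j}.
\]
Since $e_n(\sigma;J)\le Ce_n(f;I_L)$, Proposition~\ref{prop:model} for the shell gives
\[
n^{2r}e_n(\sigma;J)^2\le C\sum_{l\ge0}4^{-lr}\tmu^{(r)}_{2^{ld}j}.
\]
For $r=0$ this is \eqref{eq:lower0}. For $r\ge1$ the sum is at most $\frac43\tmu_j^{(r)}$, which gives \eqref{eq:lower}. If $r=0$ and $J\Subset T_0$, we use the ball instead. Then only the term $l=0$ appears, and \eqref{eq:lower} follows again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
If $p$ has degree at most $\lfloor m^{1/d}\rfloor-1$, then $\Phi_0^p$ has rank at most $m$. The tail is therefore at most $\|\Phi_0^{\sigma-p}\|_{\mathrm{HS}}^2$, and \eqref{eq:HS} gives the upper bound.

For the lower bound, choose $J\Subset J'\Subset T$. Let $n=\lceil C(2m)^{1/d}\rceil$, with $C$ as in \eqref{eq:lower0} for $J'$. By Lemma~\ref{lem:compare} and \eqref{eq:lower0},
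\[
\begin{aligned}
E_n(\sigma;J)^2&\le C\sum_{l\ge0}(2^ln)^de_{2^ln}(\sigma;J')^2
\le C\sum_{l\ge0}2^{ld}m\sum_{i\ge l}\tmu^{(0)}_{2^{id+1}m}\\
&\le C\sum_{i\ge0}2^{id}m\,\tmu^{(0)}_{2^{id+1}m}\le C\sum_{j>m}\tmu_j^{(0)} .
\end{aligned}
\]
The last step uses monotonicity on the disjoint blocks $2^{id}m<j\le2^{id+1}m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pde}]
Exhaust $\Omega$ by increasing subdomains. Their preactivation ranges are open and increase to $T$, so one of them, $\Omega'\Subset\Omega$, has a range containing $\overline J$. By Assumption~\ref{ass:pde} and the min--max principle,
\[
c\,\tmu_j^{(r_0)}(\Omega')\le\tmu_j^{(\cR_\eta)}\le C\,\tmu_j^{(r_0)}(\Omega),
\]
where the argument indicates the spatial domain. Apply Theorem~\ref{thm:lower} on $\Omega'$ and Theorem~\ref{thm:upper} on $\Omega$.
\end{proof}

\section{Conclusions}\label{sec:concl}

When the parameters have a density, the eigenvalues that govern RFM measure how well the activation is approximated by univariate polynomials. Individual eigenvalues correspond to approximation in $H^{-d/2}$, and tail sums to approximation in $L^2$. The comparison is uniform over all activations. It makes the spectral lower bounds for RFM explicit and shows that fast eigenvalue decay can only come from regularity of the activation. Two points are not settled here. The lower bounds give no information at the endpoints of the preactivation range. The constant factors in the polynomial degree are not optimized, so the bounds determine the type of an exponential rate but not the constant in its exponent.

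\appendix
\numberwithin{equation}{section}

\section{Auxiliary Results}\label{app:aux}

\subsection{Polynomial Inequalities}

\begin{lemma}\label{lem:poly}
Let $p\in\cP_n$.
\begin{enumerate}
\item[(i)] For every interval $U$, $\|p\|_{L^\infty(U)}\le C_U(n+1)^{4d+2}\|p\|_U$.
\item[(ii)] Suppose that $\|p\|_{L^\infty(I_1)}\le1$. Then $|p(t)|\le(2|t|)^n$ for real $|t|\ge1$, and $|p(t+\ii u)|\le\exp(n|u|/\sqrt{1-t^2})$ for $|t|<1$ and $u\in\RR$. For $1\le i\le n$, the coefficient of $t^i$ has modulus at most $(en/i)^i$.
\item[(iii)] Let $Z$ be a cube in a Euclidean space. For a multivariate polynomial $q$ of degree at most $n$, the moduli of the monomial coefficients sum to at most $C_Z^{n+1}\|q\|_{L^2(Z)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may take $U=I_1$ and $\|p\|_{L^\infty(I_1)}=1$. The function $h=(1-t^2)^d\bar p$ lies in $H_0^d(I_1)$, so by density it may be used as a test function. Markov's inequality gives $\|h\|_{H^{d/2}}\le\|h\|_{H^d}\le C(n+1)^{2d}$. It also shows that $|p|\ge1/2$ on a subinterval of length $\frac12(n+1)^{-2}$. Hence $\int ph\ge c(n+1)^{-2d-2}$, and (i) follows.

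(ii) Bernstein's inequality \cite[Chapter~4]{DL} states that $|p(z)|\le e^{ng(z)}$, where $g(z)=\log|z+\sqrt{z^2-1}|\ge0$. This gives the first bound. The second follows because $g=0$ on $I_1$ and $|\nabla g(t+\ii u)|=|(t+\ii u)^2-1|^{-1/2}\le(1-t^2)^{-1/2}$. Finally, $g(z)\le\log(|z|+\sqrt{1+|z|^2})\le|z|$, and Cauchy's estimate on $|z|=i/n$ gives the third.

(iii) Expand $q$ in orthonormal tensor products of Legendre polynomials on $Z$. There are at most $C^{n+1}$ terms, each with coefficient at most $\|q\|_{L^2(Z)}$ in modulus. By the three-term recurrence, the moduli of the monomial coefficients of each basis function sum to at most $C_Z^{n+1}$.
\end{proof}

\begin{lemma}\label{lem:glue}
Let $R$, $1/\rho$ and $M$ be positive integers, and let $f\in L^2(I_{R+5\rho})$. Then
\[
e_M(f;I_R)\le C_{R,\rho}(12R/\rho)^M\sup_{|t|\le R}e_M(f_{t,\rho};I_5).
\]
\end{lemma}

\begin{proof}
Denote the supremum by $\delta$. For integers $|i|\le R/\rho$, put $U_i=i\rho+\rho I_1\subset I_{2R}$, and choose $p_i\in\cP_M$ with $\|f-p_i\|_{i\rho+\rho I_5}\le C_\rho\delta$. Then $\|p_i-p_{i+1}\|_{U_i}\le C_\rho\delta$. By Lemma~\ref{lem:poly}(i), $|p_i-p_{i+1}|\le C_\rho2^M\delta$ on $U_i$. By Lemma~\ref{lem:poly}(ii), this bound extends to $I_{2R}$ at the cost of a factor $(6R/\rho)^M$. Summing the differences gives $\|f-p_0\|_{U_i}\le C_{R,\rho}(12R/\rho)^M\delta$ for all $i$. The intervals $U_i$ cover $[-R,R]$, so \eqref{eq:local} completes the proof.
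\end{proof}

\subsection{Polynomial Degree and Frequency}

\begin{lemma}\label{lem:moments}
Let $L,n\ge1$, and let $h\in C_c^\infty(I_L)$ satisfy $h\perp\cP_n$. Then
\[
\int_{|\xi|\le n/(6L)}(1+\xi^2)^{d/2}|\hat h(\xi)|^2\dd\xi\le C_L2^{-n}\|h\|_{L^2}^2 .
\]
\end{lemma}

\begin{proof}
Subtract from $e^{-\ii\xi t}$ its Taylor polynomial of degree $n-1$. For $|\xi|\le n/(6L)$, this gives
\[
|\hat h(\xi)|\le\frac{(L|\xi|)^n}{n!}\|h\|_{L^1}\le(e/6)^n\|h\|_{L^1}\le2^{-n}\sqrt{2L}\,\|h\|_{L^2}.
\]
Now integrate and use $n^{d+1}4^{-n}\le C2^{-n}$.
\end{proof}

\begin{lemma}\label{lem:tails}
Fix an interval $U$, $\chi\in C_c^\infty(U)$ and an integer $\nu\ge0$. For all $f\in L^2(U)$ and $y\ge1$, the tail \eqref{eq:tau} satisfies
\[
\tau_f(y)\le Ce_{\lfloor cy\rfloor}(f;U)+C_\nu y^{-\nu}\|f\|_U .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:poly}(ii), there is $C_0$ such that $|q(t+\ii u)|\le e^{C_0n|u|}\|q\|_{L^\infty(U)}$ for $q\in\cP_n$, $t\in\operatorname{supp}\chi$ and $u\in\RR$. Put $c=1/(2C_0)$ and $n=\lfloor cy\rfloor$, and let $q$ attain $e_n(f;U)$. By \eqref{eq:local}, $\tau_{f-q}(y)\le Ce_n(f;U)$. Since $\|q\|_U\le2\|f\|_U$, Lemma~\ref{lem:poly}(i) gives $\|q\|_{L^\infty(U)}\le Cy^{4d+2}\|f\|_U$.

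Let $\ell=\nu+4d+2$ and $\tilde\chi(t+\ii u)=\sum_{i\le\ell}\chi^{(i)}(t)(\ii u)^i/i!$. Then $\bar\partial\tilde\chi=\frac12\chi^{(\ell+1)}(t)(\ii u)^\ell/\ell!$. Apply Green's formula to $\tilde\chi(z)q(z)e^{-\ii\xi z}$ on the half-plane where the exponential decays. For $|\xi|\ge y\ge2C_0n$, we obtain
\[
|\widehat{\chi q}(\xi)|\le C_\nu\|q\|_{L^\infty(U)}\int_0^\infty u^\ell e^{-|\xi|u/2}\dd u\le C_\nu|\xi|^{-\ell-1}\|q\|_{L^\infty(U)} .
\]
Hence $\tau_q(y)\le C_\nu y^{-\nu}\|f\|_U$.
\end{proof}

\begin{lemma}\label{lem:compare}
Fix intervals $U'\Subset U$. For all $f\in L^2(U)$ and $n\ge1$,
\[
e_n(f;U)\le Cn^{-d/2}E_n(f;U),\qquad E_n(f;U')^2\le C\sum_{l\ge0}(2^ln)^de_{2^ln}(f;U)^2 .
\]
\end{lemma}

\begin{proof}
Choose $L\ge1$ with $U\subset I_L$, and let $h$ be as in \eqref{eq:dual}. Splitting at $|\xi|=n/(6L)$ and using Lemma~\ref{lem:moments} gives $\|h\|_{L^2}^2\le C(2^{-n}+n^{-d})$. Since $|\int fh|\le E_n(f;U)\|h\|_{L^2}$, the first bound follows.

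For the second, subtract a polynomial of degree at most $n$ so that $\|f\|_U=e_n(f;U)$. Choose $\chi\in C_c^\infty(U)$ equal to one on $U'$. Plancherel's theorem, \eqref{eq:local} and Lemma~\ref{lem:tails} with $\nu=d$ give
\[
\|f\|_{L^2(U')}^2\le C\|f\|_U^2+C\sum_{i\ge0}2^{id}\tau_f(2^i)^2\le C\|f\|_U^2+C\sum_{i\ge0}2^{id}e_{\lfloor c2^i\rfloor}(f;U)^2 .
\]
The terms with $\lfloor c2^i\rfloor<n$ contribute at most $Cn^de_n(f;U)^2$. Those with $2^ln\le\lfloor c2^i\rfloor<2^{l+1}n$ contribute at most $C(2^ln)^de_{2^ln}(f;U)^2$.
\end{proof}

\section{Proofs of the Regularity Statements}\label{app:reg}

\subsection{Proof of Theorem~\ref{thm:reg}}

We use the classical direct and inverse theorems of polynomial approximation in the following form. In each row of Table~\ref{tab}, regularity of $f$ on $\overline U$ implies the listed decay of $E_n(f;U)$, and that decay implies the same regularity on every compact subinterval of $U$. See \cite[Chapters~7 and~8]{DL} for finite smoothness and Bernstein's theorem on analytic functions, \cite{BG} for the $C^\infty$ and Gevrey classes, and \cite{Varga} for entire functions. From the third row on, the rates are the same in $L^2$ and $L^\infty$, by Lemma~\ref{lem:poly}(i) and a telescoping sum.

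\begin{proof}
Put $a_l=2^{l(d-2r)}\mu_{2^{ld}}$. The upper bounds in Theorems~\ref{thm:upper} and~\ref{thm:pde}, together with the first inequality of Lemma~\ref{lem:compare}, give
\begin{equation}\label{eq:direct}
a_l\le C\sup_{i\ge l-2}4^{r(i-l)}E_{2^i}(\sigma;I)^2,\qquad l\ge2 .
\end{equation}
Choose $J\Subset J'\Subset T$. By Theorems~\ref{thm:lower} and~\ref{thm:pde}, with \eqref{eq:lower0} when $r=0$, there is an integer $l_0$ such that
\[
e_{2^l}(\sigma;J')^2\le C\sum_{i\ge l-l_0}2^{-id}a_i,\qquad l\ge l_0 .
\]
Inserting this in the second inequality of Lemma~\ref{lem:compare} and exchanging the sums gives
\begin{equation}\label{eq:inverse}
E_{2^l}(\sigma;J)^2\le C\sum_{i\ge l-l_0}a_i,\qquad l\ge l_0 .
\end{equation}

By monotonicity of $\mu_j$, the eigenvalue conditions in the first two rows say that $(4^{l\alpha}a_l)_l$ belongs to $\ell^1$ and $\ell^\infty$, respectively. Multiply \eqref{eq:direct} and \eqref{eq:inverse} by $4^{l\alpha}$. The right-hand sides are then bounded by convolutions of $(4^{i\alpha}E_{2^i}(\sigma;I)^2)_i$ and $(4^{i\alpha}a_i)_i$ with one-sided geometric sequences of ratios $4^{-(\alpha-r)}$ and $4^{-\alpha}$. Such convolutions are bounded on $\ell^1$ and $\ell^\infty$.

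Each condition in the other five rows is preserved by multiplication by powers of the index, by multiplication of the index by a constant, and by summation over dyadic tails. Thus, in every row, \eqref{eq:direct} leads from the decay of $E_n(\sigma;I)$ to that of $\mu_j$, and \eqref{eq:inverse} leads from the decay of $\mu_j$ to that of $E_n(\sigma;J)$. Since $J\Subset T$ is arbitrary, the classical theorems give (i) and (ii).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:kink}}

\begin{proof}
Put $\beta=1+(2(k-r)+1)/d$. For any $\chi\in C_c^\infty(\RR)$ with $\chi(t_0)=1$, integration by parts gives
\[
|\widehat{\chi\sigma}(\xi)|=k!\,|\sigma_1(t_0)|\,|\xi|^{-k-1}+O(|\xi|^{-k-2}),\qquad|\xi|\to\infty .
\]
In particular $\sigma\in B^{k+1/2}_{2,\infty}(I)$, and Theorem~\ref{thm:reg}(i) gives $\mu_j\le Cj^{-\beta}$.

Now choose $J\ni t_0$ and $\chi\in C_c^\infty(J)$ with $\chi(t_0)=1$. Then $\tau_\sigma(y)^2\ge cy^{-2k-1-d}$ for large $y$. Lemma~\ref{lem:tails} with $\nu=k+d+1$ gives $e_n(\sigma;J)^2\ge cn^{-2k-1-d}$ for large $n$, and hence for all $n\ge1$ by monotonicity. If $r\ge1$, Theorems~\ref{thm:lower} and~\ref{thm:pde} yield $\mu_j\ge cj^{-\beta}$.

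If $r=0$, then \eqref{eq:lower0} yields $\sum_l\mu_{2^{ld}j}\ge cj^{-\beta}$. By the upper bound, there is a fixed $l_1$ such that the terms with $l\ge l_1$ contribute at most $\frac c2j^{-\beta}$. Therefore $l_1\mu_j\ge\frac c2j^{-\beta}$.
\end{proof}

\end{document}
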